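# A Short Analysis of Randomized Rounding for Confluent Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic flow can be made confluent by letting each node independently keep one outgoing edge, chosen in proportion to its flow. Chen, Rajaraman and Sundaram proved that, in an $n$-node network with unit supply at every node, this turns a flow of node congestion $C$ into a confluent flow of congestion $O(C^2\log^3 n)$ with high probability. Their proof bounds the height of the resulting forest, unravels the network into a tree, and estimates all moments of the subtree sizes.

We give a half-page proof that needs none of these steps. It uses one product of random variables, flow conservation, and the inequalities $x-x^2/2\le\ln(1+x)\le x$ for $x\ge 0$. For the same algorithm and under the same assumptions, it gives the stronger bound $O(C^2\log n)$. We also show that the factor $C^2$ is necessary for some flows.

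## 1 Introduction

Suppose every room of a building holds one person, and a planner has worked out how to divide the crowd among the corridors so that no room is passed by too many people. Each room, however, can display only one exit sign. A simple remedy is to point each sign at random, in the proportions given by the plan. The expected traffic through every room is then as planned. But people who meet stay together, so a single random choice may redirect a large crowd. How large can the crowd at an exit become?

This is the randomized rounding algorithm for *confluent flows* of Chen, Rajaraman and Sundaram [3]. Their main theorem states that, with unit supply at all $n$ nodes, rounding an acyclic flow of node congestion $C$ gives congestion $O(C^2\log^3 n)$ with high probability. The purpose of this paper is to prove that theorem simply.

**Our results.** All three results concern directed networks with unit supply at every node.

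- Rounding any acyclic flow of node congestion $C$ gives congestion at most $2(c+2)C^2\ln n$ with probability at least $1-n^{-c}$, for every $c>0$ (Theorem 1). This implies the main theorem of [3] and saves a factor of $\log^2 n$.
- If the flow being rounded has minimum node congestion, the approximation ratio is at most $2\sqrt n$ in expectation and $O(\sqrt{n\log n})$ with high probability (Corollary 1.1).
- For infinitely many $n$, there is a flow of minimum node congestion whose rounding has expected congestion at least $C^2/12$ and expected approximation ratio at least $\sqrt n/12$ (Theorem 2).

The proof of Theorem 1 follows the tree of one sink as it grows against the direction of flow. Each node that joins the tree contributes its planned congestion, and we subtract the planned flow on the edges that point into the tree. These two quantities balance in expectation. By flow conservation, their difference is also exactly the size of the tree. An exponential form of this observation gives the tail bound.

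**Related work.** The proof in [3, Sections 4.1–4.4] first bounds the height of the random forest. It then shows that unraveling the network into a tree does not decrease any moment of a subtree size. Finally it makes the tree binary and bounds every moment by induction. Golin, Khodabande and Qin [7, Appendix F.1] adapt the height-and-moments approach to networks with few sources. We know of no other analysis of this rounding.

Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [2] later obtained congestion $(1+\ln k)C$ for $k$ sinks and arbitrary supplies. As an approximation guarantee, this is much stronger than both [3] and Theorem 1. It is achieved by a different, deterministic algorithm, and does not bound the outcome of independent rounding.

Our probabilistic tools are standard. Exponential supermartingales are used in this way by Freedman [6]. The inequality $e^{x-x^2/2}\le 1+x$ plays the same role here as in the work of Fan, Grama and Liu [4, 5]. That a suitably weighted set of nodes evolves as a martingale is familiar from the voter model [9], where tail bounds in terms of the number of nonzero increments have also been used [1]. Guo et al. [8] analyze a rounding process on trees by exponential moments, with a parameter that depends on the height. What appears to be new is the use of flow conservation to make the size of the tree pay for its own second-order error. This lets the argument run on the original network, with no reference to height. The proofs below rely on none of the cited results.

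## 2 Preliminaries

Let $G=(V,E)$ be a directed network with $n\ge2$ nodes and a set $K\subseteq V$ of sinks, such that every node can reach a sink. Supplies are uniform and, as in [3], normalized to one unit per node.

**Definition 2.1** A *flow* assigns a value $f(u,v)\ge0$ to each edge, with $f(u,v)=0$ for non-edges. The *congestion* of a node $v$ is

$$f(v)=1+\sum_{u\in V}f(u,v). \tag{1}$$

We require $\sum_w f(v,w)=f(v)$ for $v\notin K$, and no flow leaves a sink. The *node congestion* of $f$ is $C=\max_v f(v)$. The flow is *acyclic* if its edges of positive flow form no directed cycle. It is *confluent* if at most one such edge leaves each node.

Summing (1) over all nodes gives

$$\sum_{t\in K}f(t)=n. \tag{2}$$

A flow of minimum node congestion can be found by linear programming. Canceling cycles makes it acyclic without increasing any congestion.

Our $C$ is the quantity written $NC(f)$ in [3, Section 4]. Whether a sink's own supply is counted changes it by at most 1, which does not affect the asymptotic bounds.

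The single-sink problem of [3] reduces to this setting. Delete the sink, declare its in-neighbors to be sinks, and stop each flow path at the first of them that it meets. No congestion increases. A confluent flow to the new sinks extends to the original sink, and its edge congestion there is at most its node congestion in the reduced network.

## 3 Randomized rounding for general networks

Let $f$ be an acyclic flow. The algorithm of [3] is as follows.

> Every node $u\notin K$ independently selects one outgoing edge, taking $(u,v)$ with probability $f(u,v)/f(u)$. All supplies are routed along the selected edges.

Since $f$ is acyclic, the route from each node ends at a sink, and the result is a confluent flow. Let $T_v$ be the set of nodes whose route contains $v$, including $v$ itself. The new congestion of $v$ is $|T_v|$, so the node congestion of the confluent flow is

$$M=\max_{t\in K}|T_t|.$$

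**Theorem 1** *Let $f$ be an acyclic flow of node congestion $C$ in a network with unit supply at every node. Then randomized rounding satisfies*

$$\mathbb E\big[e^{M/(2C^2)}\big]\le 1+\frac{n}{C^2}.$$

*In particular, for every $c>0$, we have $M\le 2(c+2)\,C^2\ln n$ with probability at least $1-n^{-c}$.*

Let $\mathrm{OPT}$ be the minimum node congestion of a confluent flow.

**Corollary 1.1** *If, in addition, $f$ has minimum node congestion among all flows, then $\mathbb E[M]\le 2\sqrt n\cdot\mathrm{OPT}$. Moreover, $M\le\sqrt{2(c+2)\,n\ln n}\cdot\mathrm{OPT}$ with probability at least $1-n^{-c}$.*

Section 3.1 bounds the size of one tree, and Section 3.2 deduces the theorem and the corollary. Section 3.3 gives the lower bound.

### 3.1 Bounding one tree

**Lemma 3.1** *Under the assumptions of Theorem 1, every node $t$ satisfies*

$$\mathbb E\big[e^{|T_t|/(2C^2)}\big]\le 1+\frac{f(t)}{C^2}.$$

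**Proof:** Write $T=T_t$ and $a=1/C^2$. For each node $u$, let $X_u$ be the indicator of $u\in T$, and let $F_u=\sum_{v\in T}f(u,v)$ be the flow that $f$ sends from $u$ into $T$. Define

$$Z=\prod_{u\in V}Z_u,\qquad\text{where}\quad Z_u=\big(1+a f(u)X_u\big)\,e^{-aF_u}.$$

We show that $Z\ge e^{a|T|/2}$ for every outcome, and that $\mathbb E[Z]\le 1+af(t)$.

For the first claim, sum (1) over $v\in T$ to get

$$\sum_{v\in T}f(v)-\sum_{u\in V}F_u=|T|. \tag{3}$$

Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, and $a^2f(v)^2\le a^2C^2=a$, we obtain

$$\ln Z\;\ge\;\sum_{v\in T}\Big(af(v)-\frac a2\Big)-a\sum_{u\in V}F_u\;=\;\frac a2\,|T|.$$

For the second claim, order the nodes so that $v$ precedes $u$ whenever $f(u,v)>0$, and reveal the selections in this order. A route only moves to earlier nodes. So when the turn of $u$ comes, we already know which earlier nodes lie in $T$, and hence we know $F_u$ and all earlier factors of $Z$.

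A node $u\ne t$ lies in $T$ exactly when it selects an edge into $T$. Given the earlier selections, this has probability $F_u/f(u)$, which is zero if $u$ is a sink. Therefore

$$\mathbb E[Z_u\mid\text{earlier selections}]=(1+aF_u)\,e^{-aF_u}\le1 .$$

The remaining factor $Z_t$ is always at most $1+af(t)$. All factors are positive, so averaging them out from last to first gives $\mathbb E[Z]\le1+af(t)$. ■

### 3.2 Combining the trees

**Proof of Theorem 1:** A maximum of nonnegative numbers is at most their sum. Thus Lemma 3.1 and (2) give

$$\mathbb E\big[e^{M/(2C^2)}-1\big]\le\sum_{t\in K}\mathbb E\big[e^{|T_t|/(2C^2)}-1\big]\le\sum_{t\in K}\frac{f(t)}{C^2}=\frac n{C^2}.$$

Since $C\ge1$ and $n\ge2$, we have $1+n/C^2\le n^2$. By Markov's inequality,

$$\Pr\big[M>2(c+2)C^2\ln n\big]\le n^2/n^{c+2}=n^{-c}.\qquad ■$$

**Proof of Corollary 1.1:** A confluent flow is a flow, so $C\le\mathrm{OPT}$. Jensen's inequality and the bound $\ln(1+y)\le\sqrt y$ give

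$$\mathbb E[M]\le 2C^2\ln(1+n/C^2)\le 2C\sqrt n.$$

For the second statement, $M\le n$ implies $M\le\sqrt{nM}$, and we apply the tail bound of Theorem 1 under the square root. ■

### 3.3 A lower bound

An instance in [3, Section 4.5] forces an approximation ratio of $\Omega(n^{1/4})$. The next instance shows that the bound on the expected ratio in Corollary 1.1 is tight up to a constant. It is the Wright–Fisher model of population genetics (see [10]), viewed as a flow.

**Theorem 2** *For every even $s\ge2$, there is a network with $n=s^2$ nodes and unit supplies that has an acyclic flow of minimum node congestion $C=\mathrm{OPT}=s$ whose rounding satisfies $\mathbb E[M]\ge s^2/12$.*

**Proof:** Take layers $L_1,\dots,L_s$ of $s$ nodes each, with all edges from $L_i$ to $L_{i+1}$, and let $K=L_s$. Put flow $i/s$ on each edge leaving $L_i$. Nodes of $L_i$ have congestion $i$, so $C=s$. This is minimum by (2). A partition into $s$ disjoint paths shows that $\mathrm{OPT}=s$ as well.

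In the rounding, each non-sink node selects a uniformly random node of the next layer. Consider two nodes in the first $s/2$ layers. Both routes visit $L_{s/2}$ and then take $s/2$ more steps. At each step, if they are still apart, they merge with probability $1/s$. So they reach the same sink with probability at least

$$1-(1-1/s)^{s/2}\ge1-e^{-1/2}>1/3.$$

The number of ordered pairs of nodes that reach the same sink is $\sum_{t\in K}|T_t|^2\le nM$. Hence $n\,\mathbb E[M]\ge (n/2)^2/3$. ■

## 4 Discussion

The proof of Lemma 3.1 uses only acyclicity, equation (1), and the independent selections with probabilities $f(u,v)/f(u)$. It therefore also covers the more general process of [3], in which a node $u$ of an acyclic graph selects $(u,v)$ with probability $p(u,v)$ and may select nothing. For that process, define $f(v)=1+\sum_u p(u,v)f(u)$ and $f(u,v)=p(u,v)f(u)$.

The lemma also extends to arbitrary positive supplies $d(v)$. Replace the 1 in (1) by $d(v)$, and take $a=1/R$ with $R=\max_v f(v)^2/d(v)$. The right side of (3) becomes the total supply $d(T)$, and $a^2f(v)^2\le a\,d(v)$. The same proof then gives $\mathbb E\big[e^{d(T_t)/(2R)}\big]\le1+f(t)/R$.

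Theorem 2 concerns one particular optimal flow, and a better choice of flow may round better. It also does not settle whether the logarithm in Theorem 1 is needed.

## References

[1] P. Berenbrink, T. Götte, M. Hoefer, and T. Koglin. The voter model with opinion graph. arXiv:2610.16684, 2026.

[2] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM*, 54(4), 2007.

[3] J. Chen, R. Rajaraman, and R. Sundaram. Meet and merge: Approximation algorithms for confluent flows. In *Proceedings of the 35th Annual ACM Symposium on Theory of Computing*, 2003. Section numbers refer to the authors' manuscript with appendices.

[4] X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 20(1):1–22, 2015.

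[5] X. Fan, I. Grama, and Q. Liu. Martingale inequalities of type Dzhaparidze and van Zanten. arXiv:1404.4776, 2014.

[6] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

[7] M. J. Golin, H. Khodabande, and B. Qin. Non-approximability and polylogarithmic approximations of the single-sink unsplittable and confluent dynamic flow problems. In *Proceedings of ISAAC*, 2017. Full version: arXiv:1709.10307.

[8] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian. On approximating degree-bounded network design problems. arXiv:1907.11404, 2019.

[9] Y. Hassin and D. Peleg. Distributed probabilistic polling and applications to proportionate agreement. *Information and Computation*, 171:248–268, 2001.

[10] J. F. C. Kingman. On the genealogy of large populations. *Journal of Applied Probability*, 19A:27–43, 1982.
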